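# RECOVERING UTILITY AND RETURNS FROM OPTIMIZED CERTAINTY EQUIVALENTS OF I.I.D. PORTFOLIOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An investor values portfolios of any number of i.i.d. assets by an optimized certainty equivalent. The utility is concave and nondecreasing, the returns have moments of all orders, and a growth condition links the two. We show that the values of long portfolios of small variance determine the utility and all moments of the returns, up to an explicit rescaling, unless the returns are normal or the utility is linear-plus-exponential. Both exceptions occur. In particular, an infinite-dimensional family of increasing, strictly concave utilities values every normal risk exactly as the exponential utility does.

**KEY WORDS:** Optimized Certainty Equivalent, Identification, Asset Demand, Characterization of the Normal Distribution

## 1. INTRODUCTION

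The **optimized certainty equivalent** (OCE) of a random variable (RV) $Y$, for a utility $U$, is

$$S_U(Y)=\sup_z\{z+EU(Y-z)\}. \tag{1.1}$$

It originates in [3]. Ben-Tal and Ben-Israel [2] used it to predict production and investment decisions, through the functional

$$s(y)=S_U(y_1Z_1+\dots+y_nZ_n), \tag{1.2}$$

where the $Z_i$ are returns and the $y_i$ are holdings. At prices $b$ the investor maximizes $s(y)-b\cdot y$. Observing demand therefore amounts to observing the concave function $s$.

We consider the inverse question: **how much of $U$, and of the distribution of the returns, can be read from $s$?**

The examples in [2] show that information can be lost. The quadratic utility and the **hybrid model** (exponential utility with normal returns) both give

$$S_U(Y)=EY-\tfrac12\operatorname{Var}Y. \tag{1.3}$$

For the exponential utility, moreover, $S_U$ is additive over independent RV's, so holding several assets together reveals nothing new.

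We show that, for nondecreasing utilities and i.i.d. returns, the two ingredients of the hybrid model are essentially the only obstructions. Assume the moment and growth conditions of §2, and let $s$ be known for all $n$, on the nonnegative part of a Euclidean ball of fixed, arbitrarily small radius. Then $U$ on the whole line and all moments of the returns are determined up to a rescaling, unless the returns are normal or $U$ is linear-plus-exponential. No smoothness of $U$ is assumed.

The closest earlier results are of three kinds.

(i) The OCE determines $U$ when it is known on all bounded RV's, whose distributions are also known [4], [5]. Here it is known only on linear forms in copies of one unknown RV.

(ii) In the expected utility model, asset demand identifies the utility under suitable conditions [9], and also the beliefs [11]. These results let wealth vary. The demand of an OCE investor, as described above, does not depend on wealth.

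(iii) Braverman [6] characterized the normal law by the dependence of $E|\sum y_iZ_i|^p$ on $\|y\|$ alone, for $p$ not an even integer. A related inverse problem is studied in [7]. In these works the function under the expectation is known. Here it is unknown, and its argument is shifted by an unobserved optimizer.

The main theorem is stated in §2. In §3 we derive a system of identities satisfied by any two investors with the same $s$. Section 4 reduces the problem to exponential polynomials, and §5 completes the proof. Section 6 gives applications, including converses to the additivity and exactness statements of [2]. The normal case is treated in §7. Technical proofs are in the appendices.

## 2. EQUIVALENT PAIRS

Let $\mathbf U$ be the class of concave, nondecreasing functions $U:\mathbb R\to\mathbb R$ with

$$U(0)=0,\qquad U(x)<x\quad\text{for }x\neq0. \tag{2.1}$$

It contains the normalized utilities of [2] that are defined on the whole line. It also contains $\min(x,0)/\alpha$ for $0<\alpha<1$, whose OCE is the conditional value-at-risk, up to sign.

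Let $U\in\mathbf U$, and let $Z$ be a nondegenerate RV with finite moments of all orders. The pair $(U,Z)$ is **admissible** if one of the following holds:

**(A1)** $|U|$ is bounded by a polynomial.

**(A2)** $|U(x)|\le Ce^{\gamma|x|}$ for some $C,\gamma$, and $Ee^{-aZ}<\infty$ for some $a>0$.

For example, bounded, normal, gamma and lognormal returns satisfy the condition on $Z$ in (A2).

Let $s_{U,Z}$ be the functional (1.2), with $Z_1,Z_2,\dots$ independent copies of $Z$. Two admissible pairs $(U,Z)$ and $(\tilde U,\tilde Z)$ are **equivalent** if, for some $\rho>0$,

$$s_{U,Z}(y)=s_{\tilde U,\tilde Z}(y)\qquad\text{for all }n\text{ and all }y\in\mathbb R^n_+\text{ with }\|y\|<\rho. \tag{2.2}$$

The norm is Euclidean. Both sides are finite when $\rho$ is small (Appendix A).

Rewriting (1.1) gives

$$S_U(Y)=EY-\inf_z E\{(Y-z)-U(Y-z)\}. \tag{2.3}$$

This formula produces three kinds of equivalence.

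**EXAMPLE 1. (Rescaling).** Let $\mu=EZ$ and $c\ne0$. Put $\tilde Z=\mu+c(Z-\mu)$, and define $\tilde U$ by

$$x-\tilde U(x)=x/c-U(x/c). \tag{2.4}$$

If both pairs are admissible, they are equivalent by (2.3).

**EXAMPLE 2. (Linex utility).** A **linear-plus-exponential**, or **linex**, utility (cf. [1]) is

$$U(x)=(1-\theta)x+\frac{\theta}{r}(1-e^{-rx}),\qquad 0<\theta\le1,\quad r>0.$$

Its OCE is

$$S_U(Y)=EY-\frac{\theta}{r}\log Ee^{-r(Y-EY)}. \tag{2.5}$$

Take $r=\theta=1$ and $Z$ Poisson with mean 1. Take also $\tilde r=1$, $\tilde\theta=\frac12$, and $\tilde Z+1$ Poisson with mean 2. The two pairs are equivalent, and neither is a rescaling of the other.

**EXAMPLE 3. (Normal returns).** If $Y$ is normal, every linex utility with $\theta r=1$ gives (1.3). Many utilities that are not linex do the same, see §7.

**THEOREM 1 (Identification).** *Let $(U,Z)$ and $(\tilde U,\tilde Z)$ be equivalent admissible pairs. Then $Z$ and $\tilde Z$ have the same mean $\mu$, and at least one of the following holds:*

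*(a) **Rescaling.** For some $c\neq0$, (2.4) holds for all $x$, and $\tilde Z-\mu$ has the same moments as $c(Z-\mu)$.*

*(b) **Normality.** Both $Z$ and $\tilde Z$ are normal.*

*(c) **Linex utility.** Both $U$ and $\tilde U$ are linex.*

**REMARKS**

(a) If the law of $Z$ is determined by its moments, alternative (a) is exactly Example 1.

(b) The number of assets cannot be bounded in advance, even if holdings of every size are observed. Let $Z$ take finitely many values, each with probability at least $\delta$, and let $U$ be exponential. For $Y=\sum_{i\le n}y_iZ_i$, the optimality condition $EU'(Y-z)=1$ forces $U'(Y-z)\le\delta^{-n}$. Hence any differentiable $\tilde U\in\mathbf U$ that agrees with $U$ on $\{U'\le\delta^{-n}\}$ gives the same values for $n$ assets.

(c) The theorem makes no claim about returns with an infinite moment, or about utilities that are not monotone.

## 3. FUNCTIONALS AND IDENTITIES

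For an admissible pair, with $\mu=EZ$ and $\sigma^2=\operatorname{Var}Z$, define the **standardized return** and the **loss**

$$W=(Z-\mu)/\sigma,\qquad L(x)=\sigma x-U(\sigma x).$$

The loss is convex, vanishes at $0$, is positive elsewhere, and has slope at most $\sigma$. For some $C,N,\gamma$, with $\gamma=0$ under (A1),

$$|L(x)|\le C(1+|x|^N+e^{-\gamma x}). \tag{3.1}$$

Write $y\cdot W=\sum y_iW_i$. By (2.3),

$$s_{U,Z}(y)=\mu\sum y_i-d(y),\qquad d(y)=\min_xEL(x+y\cdot W). \tag{3.2}$$

Let $\kappa_k$ be the cumulants of $W$, so that $\kappa_1=0$ and $\kappa_2=1$. We will use the following fact:

$$\text{if }Z\text{ is not normal, then }\kappa_k\ne0\text{ for infinitely many even }k. \tag{3.3}$$

Indeed, otherwise $W_1-W_2$ has only finitely many nonzero cumulants, and its characteristic function is the exponential of a polynomial. By Marcinkiewicz's theorem [13], such an RV is normal. By Cramér's theorem [8], independent summands of a normal RV are normal.

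Fix a sufficiently small $\rho$. A **base point** is a pair $(t,y)$ with $t>0$, $y\in\mathbb R^n_+$ for some $n$, and $2t+\|y\|^2<\rho^2$. Let $G$ be standard normal and independent of the $W_i$, and put

$$u(x;t,y)=EL(x+\sqrt{2t}\,G+y\cdot W).$$

**LEMMA 1.** *Let $(t,y)$ be a base point.*

*(a) The function $u$ is entire in $x$ and real analytic in $(x,t)$. It satisfies $u_t=u_{xx}>0$, and has a unique minimizer $\xi=\xi(t,y)$. Each of its $x$-derivatives satisfies a bound of the form (3.1).*

*(b) If $y^{(n)}$ consists of $y$ followed by $n$ coordinates equal to $\sqrt{2t/n}$, then $d(y^{(n)})\to\min_xu(x;t,y)$.*

The proof is in Appendix A. It is also shown there that convolution with a normal density is injective on continuous functions of exponential growth.

At each base point define

$$w_j=\partial_x^ju(\xi;t,y)\quad(j\ge0),\qquad p=w_3/w_2.$$

Thus $w_1=0$ and $w_2>0$.

From here to the end of §5 we fix two equivalent pairs, and mark the objects of the second with a tilde. By (2.2), (3.2) and Lemma 1(b), the sequence $(\mu-\tilde\mu)\sqrt{2tn}$ is bounded. Therefore $\mu=\tilde\mu$, and

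$$w_0=\tilde w_0\quad\text{at every base point.} \tag{3.4}$$

Alternative (a) of Theorem 1 holds, with $c=\epsilon\tilde\sigma/\sigma$, as soon as there is a sign $\epsilon=\pm1$ with

$$\tilde L(x)=L(\epsilon x)\ \text{ for all }x,\qquad \tilde\kappa_k=\epsilon^k\kappa_k\ \text{ for all }k. \tag{3.5}$$

The next lemma concerns the base points $(t,0)$, where $p$ and $\tilde p$ are analytic functions of $t$. A dot denotes $d/dt$.

**LEMMA 2.**

*(a) Let $g(x,t)$ be a linear combination, with constant coefficients, of $x$-derivatives of $u(x;t,0)$. If $g=g_x=0$ along the curve $x=\xi(t,0)$, then $g\equiv0$.*

*(b) If $p\equiv0$, then $w_j\equiv0$ for odd $j$.*

*(c) If $\tilde p\equiv\epsilon p$ with $\epsilon=\pm1$, then $\tilde w_j\equiv\epsilon^jw_j$ for all $j$, and $\tilde L(x)=L(\epsilon x)$.*

**PROOF.** Differentiating $w_1=0$ gives $\dot\xi=-p$. Put $g_j(t)=\partial_x^jg(\xi(t,0),t)$. Since $g_t=g_{xx}$,

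$$g_{j+2}=\dot g_j+p\,g_{j+1}. \tag{3.6}$$

Part (a) follows by induction, because $g$ is entire in $x$. Taking $g=u$ gives (b). Together with (3.4), it also gives $\tilde w_j=\epsilon^jw_j$ in (c).

It follows that $\tilde u(\tilde\xi+x;t,0)=u(\xi+\epsilon x;t,0)$. Injectivity of the convolution gives $\tilde L(\tilde\xi+x)=L(\xi+\epsilon x)$. Each loss vanishes only at $0$, so $\tilde\xi=\epsilon\xi$, and (c) follows. □

Introduce variables $X_0,X_2,X_3,\dots$, and set $X_1=0$. For $k\ge2$, let $D_k$ be the derivation of rational functions given by

$$D_kX_j=X_{j+k}-\frac{X_{j+1}X_{k+1}}{X_2}. \tag{3.7}$$

By (3.6), $D_2$ represents $d/dt$ along the base points $(t,0)$.

For rational functions $R,\tilde R$, we write $R\sim\tilde R$ if $R(w)=\tilde R(\tilde w)$ at every base point, the denominators being nonzero there. Such a pair is called an **identity**.

**LEMMA 3.** *For each $k\ge2$, the linear map*

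$$T_k(R,\tilde R)=(\kappa_kD_kR,\ \tilde\kappa_kD_k\tilde R)$$

*takes identities to identities.*

The proof, in Appendix B, consists of adding one more asset with a small weight.

By (3.4), $X_0\sim X_0$. Applying Lemma 3 once and twice, we get $w_2=\tilde w_2$ and, for $j,k\ge2$,

$$\kappa_kw_k=\tilde\kappa_k\tilde w_k, \tag{3.8}$$

$$\kappa_j\kappa_k(w_{j+k}w_2-w_{j+1}w_{k+1})=\tilde\kappa_j\tilde\kappa_k(\tilde w_{j+k}w_2-\tilde w_{j+1}\tilde w_{k+1}). \tag{3.9}$$

In particular $Q\sim Q$, where $Q=X_4-X_3^2/X_2$.

Let $\mathcal A_n$ be the ring of real polynomials in $X_2,X_2^{-1},X_3,\dots,X_n$, and let $\partial_n=\partial/\partial X_n$.

**LEMMA 4.** *Let $n\ge3$ and $R\in\mathcal A_n$.*

*(a) $D_kR\in\mathcal A_{n+k}$ and $\partial_{n+k}D_kR=\partial_nR$.*

*(b) For even $m\ge4$, the function $R'=(D_m-D_2^{m/2})R$ lies in $\mathcal A_{n+m-1}$, and*

$$\partial_{n+m-1}R'=\frac m2\,\frac{X_3}{X_2}\,\partial_nR.$$

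The proof is in Appendix C.

## 4. REDUCTION TO EXPONENTIAL POLYNOMIALS

An **exponential polynomial** is a finite sum $\sum P_\nu(x)e^{\nu x}$, with complex exponents $\nu$ and polynomial coefficients $P_\nu$.

The idea of this section is that, unless (3.5) holds, the identities leave only finitely many degrees of freedom. By (3.3), a non-normal return supplies infinitely many directions of variation. These must then be linearly dependent, and the dependence is a differential equation.

**PROPOSITION 1.** *If $Z$ is not normal, and (3.5) holds for neither sign, then $L$ is an exponential polynomial.*

**PROOF.** Choose $t_0$ so that each of the analytic functions $p$, $\tilde p$, $p-\tilde p$, $p+\tilde p$ is either identically zero or nonzero at $t_0$. All evaluations below are at the base point $(t_0,0)$. By Lemma 2(c),

$$\text{no sign }\epsilon\text{ satisfies both }\tilde p=\epsilon p\text{ and }\tilde\kappa_k=\epsilon^k\kappa_k\text{ for all }k. \tag{4.1}$$

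For $n\ge3$ define the linear space

$$\Sigma_n=\{(\partial_nR(w),\ \partial_n\tilde R(\tilde w)):\ R,\tilde R\in\mathcal A_n,\ R\sim\tilde R\}\subset\mathbb R^2.$$

Applying $T_2$ shows that $\Sigma_n\subset\Sigma_{n+2}$. Hence there is $n_0$ such that, for $n>n_0$, the space $\Sigma_n$ depends only on the parity of $n$. Call the two spaces $\Sigma_{\rm ev}$ and $\Sigma_{\rm od}$. Since $Q\sim Q$, we have $(1,1)\in\Sigma_{\rm ev}$. We claim:

(i) $\Sigma_{\rm ev}=\mathbb R^2$.

(ii) If $p\ne0$, then $(1,0)\in\Sigma_{\rm od}$.

(iii) If $\tilde p\neq0$ and $\tilde Z$ is not normal, then $(0,1)\in\Sigma_{\rm od}$.

By (3.3) there is an even $l\ge4$ with $\kappa_l\neq0$. Put $F=T_l-\kappa_lT_2^{l/2}$.

*Case 1: $\kappa_m\ne\tilde\kappa_m$ for some even $m$.* Applying $T_m$ to $(Q,Q)$ gives $(\kappa_m,\tilde\kappa_m)\in\Sigma_{\rm ev}$. This proves (i).

Next apply $T_m-\tilde\kappa_mT_2^{m/2}$ twice to $(Q,Q)$. Lemma 4(a) applies to the first component, and Lemma 4(b) to the second. With $n=4+2m$, we obtain an identity $R\sim\tilde R$ such that

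$$R\in\mathcal A_n,\qquad \partial_nR=(\kappa_m-\tilde\kappa_m)^2,\qquad \tilde R\in\mathcal A_{n-2}.$$

Now apply $F$. The second component lies in $\mathcal A_{n+l-2}$. The first lies in $\mathcal A_{n+l-1}$, and its derivative in $X_{n+l-1}$ has the value $\frac l2\kappa_l\,p\,(\kappa_m-\tilde\kappa_m)^2$. Since $n+l-1$ is odd, (ii) follows. Exchanging the two pairs gives (iii).

*Case 2: all even cumulants agree.* Let $\mathcal M$ consist of the vector $(p,\tilde p)$ and the vectors $(\kappa_k,\tilde\kappa_k)$ for odd $k\ge3$. Coordinatewise multiplication by an element of $\mathcal M$ maps $\Sigma_{\rm ev}$ into $\Sigma_{\rm od}$, and $\Sigma_{\rm od}$ into $\Sigma_{\rm ev}$. For $(p,\tilde p)$ this follows by applying $F$, and for the other vectors by applying $T_k$.

Suppose that $ab=\tilde a\tilde b$ for all $(a,\tilde a),(b,\tilde b)\in\mathcal M$, distinct or not. Then a single sign $\epsilon$ satisfies $\tilde a=\epsilon a$ throughout $\mathcal M$, contrary to (4.1). So $\Sigma_{\rm ev}$ contains a vector $(ab,\tilde a\tilde b)$ that is not proportional to $(1,1)$. This proves (i). Multiplication by $(p,\tilde p)$ then gives (ii) and (iii), and the claim is proved.

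Let $K$ be the infinite set of even $k\ge4$ with $\kappa_k\ne0$. For finitely supported real coefficients $(c_k)_{k\in K}$, put

$$v_j=\sum_kc_k\kappa_k(D_kX_j)(w),\qquad \tilde v_j=\sum_kc_k\tilde\kappa_k(D_kX_j)(\tilde w).$$

The conditions $v_j=\tilde v_j=0$ for $2\le j\le n_0$ are finitely many homogeneous linear equations. Choose a nonzero solution $(c_k)$. We show by induction that $v_n=\tilde v_n=0$ for all $n\ge2$.

Let $n>n_0$, and assume the assertion for smaller indices. Apply $\sum c_kT_k$ to an identity $R\sim\tilde R$ in $\mathcal A_n$. By the chain rule,

$$\partial_nR(w)\,v_n=\partial_n\tilde R(\tilde w)\,\tilde v_n.$$

If $n$ is even, (i) gives $v_n=\tilde v_n=0$.

Let $n$ be odd. If $p\ne0$, then $v_n=0$ by (ii). Otherwise $p\equiv0$, by the choice of $t_0$. Lemma 2(b) then gives $w_{n+k}=w_{k+1}=0$ for $k\in K$, and again $v_n=0$. The same argument, with (iii), gives $\tilde v_n=0$ when $\tilde Z$ is not normal. When $\tilde Z$ is normal, $\tilde v_n=0$ because $\tilde\kappa_k=0$ on $K$. This completes the induction.

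Put $\beta=\sum c_k\kappa_kw_{k+1}/w_2$. We have shown that

$$\sum_kc_k\kappa_k\,w_{j+k}=\beta\,w_{j+1}\qquad\text{for all }j\ge2.$$

Thus the entire function $u_{xx}(\cdot\,;t_0,0)$ is annihilated by the nonzero operator $\sum c_k\kappa_k\partial_x^k-\beta\partial_x$. Consequently $u(\cdot\,;t_0,0)$ is an exponential polynomial.

Convolution with a normal density maps each space $\{P(x)e^{\nu x}:\deg P\le e\}$ onto itself. By injectivity, $L$ is an exponential polynomial. □

## 5. THE EXPONENTIAL POLYNOMIAL CASE

The monotonicity of $U$ now becomes essential.

**LEMMA 5.** *If the loss $L$ of an admissible pair is an exponential polynomial, then (A2) holds, and*

$$L(x)=c_0+c_1x+\sum_\nu P_\nu(x)e^{\nu x},\qquad c_1>0. \tag{5.1}$$

*Among the exponents there is a real $\lambda<0$ such that $\operatorname{Re}\nu\le\lambda$ for all $\nu$. The polynomial $P_\lambda$ has a positive leading coefficient. In particular, $|\nu|>|\lambda|$ for $\nu\ne\lambda$.*

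The proof is in Appendix D.

After decreasing $\rho$, the expectation defining $u$ can be computed term by term. At every base point, $u(\xi+x;t,y)$ then has the form (5.1), with the same $c_1$. The coefficient of $e^{\lambda x}$ keeps its degree $e=\deg P_\lambda$ and its positive leading coefficient. Hence, for $k\ge2$,

$$w_k=\pi(k)\lambda^k+\sum_{|\nu|>|\lambda|}\pi_\nu(k)\nu^k. \tag{5.2}$$

The polynomials $\pi,\pi_\nu$ depend on the base point. The polynomial $\pi$ has degree $e$, and its leading coefficient has the sign $(-1)^e$.

We use the **Skolem–Mahler–Lech theorem** [12]. Let $f(k)=\sum f_\nu(k)\nu^k$ be a finite sum, with distinct nonzero complex bases $\nu$ and polynomial coefficients $f_\nu$. If $f$ vanishes at infinitely many positive integers, then it vanishes on an infinite arithmetic progression.

**LEMMA 6.** *Suppose that such a sum $f$ vanishes at infinitely many positive integers, and that no other base has the same modulus as the base $\nu_0$. Then $f_{\nu_0}\equiv0$.*

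**PROOF.** Let $f(a+bk)=0$ for all $k\ge0$. In this sum the base $\nu_0^b$ arises only from $\nu_0$. Sequences $k^i\zeta^k$ with distinct pairs $(i,\zeta)$, $\zeta\neq0$, are linearly independent. Hence $f_{\nu_0}(a+bk)\equiv0$. □

**PROPOSITION 2.** *If $Z$ is not normal, and (3.5) holds for neither sign, then $U$ and $\tilde U$ are linex.*

**PROOF.** By Proposition 1, $L$ is an exponential polynomial. Fix a base point. By (5.2) and Lemma 6, $w_k\ne0$ for all large $k$. By (3.3) and (3.8), infinitely many $\tilde\kappa_k$ are nonzero, so $\tilde Z$ is not normal. Proposition 1, with the pairs exchanged, shows that $\tilde L$ is also an exponential polynomial. Let $\tilde\lambda,\tilde e,\tilde\pi$ be its data in (5.2).

Fix $j\ge2$. Multiply (3.9) by $\tilde w_k$ and use (3.8). For each of the infinitely many $k$ with $\kappa_k\ne0$, we get

$$\kappa_j(w_{j+k}w_2-w_{j+1}w_{k+1})\,\tilde w_k=\tilde\kappa_j(\tilde w_{j+k}w_2-\tilde w_{j+1}\tilde w_{k+1})\,w_k.$$

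As sequences in $k$, both sides are sums with bases $\nu\tilde\nu$. The least modulus occurs only for $(\nu,\tilde\nu)=(\lambda,\tilde\lambda)$. By Lemma 6, the coefficients of $(\lambda\tilde\lambda)^k$ agree. Comparing their terms of degree $e+\tilde e$ gives, at every base point,

$$\kappa_j(\lambda^jw_2-\lambda w_{j+1})=\tilde\kappa_j(\tilde\lambda^jw_2-\tilde\lambda\tilde w_{j+1}),\qquad j\ge2. \tag{5.3}$$

*Step 1: $\lambda\ne\tilde\lambda$.* Suppose that $\lambda=\tilde\lambda$. Then (5.3) with $j=2$ gives $p=\tilde p$. By Lemma 2(c), $L=\tilde L$, and $w=\tilde w$ at the base points $(t,0)$.

Since (3.5) fails, $\kappa_j\ne\tilde\kappa_j$ for some $j\ge3$. By (3.8) and (5.3), at the base points $(t,0)$,

$$w_j=0,\qquad w_{j+1}=\lambda^{j-1}w_2.$$

Lemma 2(a) therefore gives $\partial_x^ju-\lambda^{j-1}u_x\equiv0$. But this function tends to $-\lambda^{j-1}c_1\neq0$ as $x\to+\infty$, a contradiction.

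*Step 2: $e=\tilde e=0$.* Multiply (5.3) by $\tilde w_j$ and use (3.8). For the infinitely many $j$ with $\kappa_j\neq0$,

$$(\lambda^jw_2-\lambda w_{j+1})\,\tilde w_j=(\tilde\lambda^jw_2-\tilde\lambda\tilde w_{j+1})\,w_j.$$

Lemma 6 gives the following equality of polynomials in $j$:

$$\big(w_2-\lambda^2\pi(j+1)\big)\tilde\pi(j)=\big(w_2-\tilde\lambda^2\tilde\pi(j+1)\big)\pi(j). \tag{5.4}$$

If $e,\tilde e\ge1$, the leading terms give $\lambda^2=\tilde\lambda^2$. Both numbers are negative, so this contradicts Step 1.

If $e=0<\tilde e$, the leading terms give $w_2-\lambda^2\pi=-\tilde\lambda^2\pi$. Then (5.4) becomes

$$\tilde\lambda^2\big(\tilde\pi(j+1)-\tilde\pi(j)\big)=w_2>0.$$

So $\tilde\pi$ has degree one and a positive leading coefficient, contrary to the sign in (5.2). The case $\tilde e=0<e$ is symmetric.

Thus $\pi$ and $\tilde\pi$ are positive numbers, and (5.4) reads

$$w_2/\pi-\lambda^2=w_2/\tilde\pi-\tilde\lambda^2. \tag{5.5}$$

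In particular, $\pi\neq\tilde\pi$.

*Step 3: the utilities are linex.* Let

$$h(\zeta)=\sum_ih_i\zeta^i=C\zeta^2\prod_{\nu\ne\lambda}(\zeta-\nu)^{1+\deg P_\nu},$$

with $C$ chosen so that $h(\lambda)=1$. This polynomial is real, and $h(\partial_x)u(\xi+x;t,y)=\pi e^{\lambda x}$. Hence the fixed linear form $\alpha=\sum h_iX_i$ satisfies, at every base point,

$$\alpha(w)=\pi,\qquad (D_j\alpha)(w)=\pi\,(\lambda^j-\lambda w_{j+1}/w_2).$$

Define $\tilde\alpha$ in the same way. Then (5.5) is the identity $X_2/\alpha-\lambda^2\sim X_2/\tilde\alpha-\tilde\lambda^2$.

Put

$$B_j=w_{j+2}-(p-\lambda)w_{j+1}-\lambda^jw_2,$$

so that $D_j(X_2/\alpha)(w)=B_j/\pi$. Lemma 3 gives $\kappa_jB_j/\pi=\tilde\kappa_j\tilde B_j/\tilde\pi$. On the other hand, (3.9) with $k=2$, together with (5.3), gives $\kappa_jB_j=\tilde\kappa_j\tilde B_j$. Since $\pi\neq\tilde\pi$,

$$\kappa_jB_j=\tilde\kappa_j\tilde B_j=0,\qquad j\ge2.$$

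Thus $B_j=0$ for infinitely many $j$. By Lemma 6, the coefficient of $\lambda^j$ in $B_j$ vanishes, that is,

$$w_2/\pi=\lambda(2\lambda-p).$$

Now restrict to the base points $(t,0)$. The equation $B_2=0$ says that $w_2/\pi$ is constant in $t$. Hence $p$ is constant. Consider

$$g=u_{xxx}-p\,u_{xx}-\lambda(\lambda-p)\,u_x.$$

At $x=\xi(t,0)$ we have $g=0$ and $g_x=B_2=0$. By Lemma 2(a), $g\equiv0$. Letting $x\to+\infty$ gives $p=\lambda$.

Therefore $u_{xxx}=\lambda u_{xx}$, and $L''$ is a positive multiple of $e^{\lambda x}$. Since $L(0)=L'(0)=0$ and $L'\le\sigma$, the utility $U$ is linex. The same argument applies to $\tilde U$. □

**PROOF OF THEOREM 1.** Equality of the means was shown in §3. If (b) fails, we may assume that $Z$ is not normal. If (a) also fails, then (3.5) holds for neither sign, and Proposition 2 gives (c). □

## 6. APPLICATIONS

In this section $(U,Z)$ is admissible. "For small $y$" means for all $n$ and all $y\in\mathbb R^n_+$ with $\|y\|<\rho$, for some $\rho>0$.

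When the distribution of the returns is known, the linex exception disappears.

**COROLLARY 1.** *Let $Z$ be non-normal, and let $(\tilde U,Z)$ be an admissible pair equivalent to $(U,Z)$. Then either $\tilde U=U$, or all odd central moments of $Z$ vanish and $\tilde U(x)=2x+U(-x)$.*

**PROOF.** In case (a) of Theorem 1, the variances give $c=\pm1$. These two values are the two stated alternatives.

In case (c), expand (2.5) for $Y=yZ$ as $y\downarrow0$. This gives $\theta r^{k-1}\kappa_k=\tilde\theta\tilde r^{k-1}\kappa_k$ for all $k\ge2$. Taking $k=2$, and some $k>2$ with $\kappa_k\ne0$, we get $\tilde U=U$. □

The second alternative is impossible if the slope of $U$ exceeds 2 somewhere, because $\tilde U$ is nondecreasing.

It is noted in [2, §3] that the mean-variance approximation of the OCE is exact in the hybrid model. In our class, no non-normal return allows an exact mean-variance formula of any form.

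**COROLLARY 2.** *For small $y$, the difference $s_{U,Z}(y)-\mu\sum y_i$ is a function of $\|y\|$ alone (the same for all $n$) if and only if $Z$ is normal.*

**PROOF.** Sufficiency is clear. Conversely, let $d(y)=\phi(\|y\|)$. Lemma 1(b) at the base point $(t,0)$ gives

$$\phi(\sqrt{2t})=\min_xEL(x+\sqrt{2t}\,G).$$

Thus $(U,Z)$ is equivalent to $(U,\mu+\sigma G)$, and Theorem 1 applies. In case (b) there is nothing to prove. In case (a), $Z$ has the moments of a normal RV. In case (c) the same follows by expanding (2.5). Since a normal law is determined by its moments, $Z$ is normal. □

Corollary 1 of [2] states that the exponential and quadratic utilities are additive over independent RV's. The monotone statistics that are additive over all independent bounded RV's are classified in [14]. For an OCE, testing additivity on copies of a single non-normal RV is enough.

**COROLLARY 3.** *Let $Z$ be non-normal. Then $S_U(\sum y_iZ_i)=\sum S_U(y_iZ_i)$ for small $y$ if and only if $U$ is linex.*

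**PROOF.** Sufficiency follows from (2.5). Conversely, additivity and Lemma 1(b) give

$$w_0(t,y)=w_0(t,0)+d(y).$$

For small $t>0$, put

$$L_t(x)=u(x+\xi(t,0);t,0)-w_0(t,0).$$

This is the loss of an admissible pair $(U_t,Z)$, and the preceding equation says that this pair is equivalent to $(U,Z)$. By Corollary 1, $L_t(x)=L(\pm x)$.

Hence $w_2$ and $|p|$ are constant along the base points $(t,0)$. By continuity, $p$ is constant. By (3.6), $w_4-pw_3=\dot w_2=0$, so Lemma 2(a) gives $u_{xxx}=pu_{xx}$. Thus $L''$ is a positive multiple of $e^{px}$. Since $L'$ is bounded above, $p<0$, and $U$ is linex. □

## 7. THE NORMAL CASE

For normal returns, the utilities that agree with the exponential utility depend on an arbitrary analytic function. In particular, Corollaries 1 and 3 both fail without the assumption of non-normality.

**THEOREM 2.** *Let $\eta$ be real analytic near $0$, with $\eta(0)=0$ and $\eta'(0)=-\frac12$. For every sufficiently small $\delta>0$ there is an entire utility $U\in\mathbf U$, of at most exponential growth on $\mathbb R$, with $U'>0$ and $U''<0$, such that*

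$$S_U(Y)=\mu-\tfrac12\sigma^2\qquad\text{for every }Y\sim N(\mu,\sigma^2).$$

*The supremum in (1.1) is attained only at*

$$z=\mu-\tfrac12\sigma^2+\eta(\delta)-\eta\big(\delta e^{-3\sigma^2/32}\big). \tag{7.1}$$

*None of these utilities is linex, and different functions $q\mapsto\eta(\delta q)$ give different utilities.*

**PROOF.** We prescribe the path of the minimizer and solve a Cauchy problem along it. This is a classical device for inverse Stefan problems, see [10]. Consider

$$H_{xx}+H_x+\tfrac3{16}qH_q=1,\qquad H=H_x=0\ \text{ on }x=\eta(q). \tag{7.2}$$

The curve is non-characteristic. By the Cauchy–Kovalevskaya theorem, there is a real analytic solution $H=\sum_{n\ge0}q^nH_n(x)$ near $(0,0)$.

For $n\ge1$ the coefficients satisfy $H_n''+H_n'+\frac{3n}{16}H_n=0$. The boundary conditions, at orders $q^0$ and $q^1$, give

$$H_0=x-1+e^{-x},\qquad H_1=e^{-x/4}-e^{-3x/4}.$$

For $n\ge2$,

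$$H_n=e^{-x/2}(a_n\cos\omega_nx+b_n\sin\omega_nx),\qquad \omega_n^2=\tfrac{3n}{16}-\tfrac14\ge\tfrac18.$$

By Cauchy's estimates, $H_n(0)$ and $H_n'(0)$ grow at most geometrically in $n$. The same is then true of $a_n$ and $b_n$. So there is $M$ such that

$$|H_n^{(i)}(x)|\le M^ne^{-x/2}\qquad(x\in\mathbb R,\ n\ge2,\ 0\le i\le2). \tag{7.3}$$

Since $\omega_n\le\sqrt n$, the series defines an entire function of $x$ for all small $|q|$.

Let $q>0$ be small, and put $A=e^{-x}+qe^{-x/4}$. Then

$$qe^{-3x/4}=q^{2/3}(e^{-x})^{2/3}(qe^{-x/4})^{1/3}\le q^{2/3}A,$$

$$q^2e^{-x/2}=q^{4/3}(e^{-x})^{1/3}(qe^{-x/4})^{2/3}\le q^{4/3}A.$$

With (7.3), it follows that, uniformly in $x\in\mathbb R$,

$$H_{xx}\ge A\big(\tfrac1{16}-q^{2/3}-O(q^{4/3})\big)>0.$$

Thus, for small $\delta$ and $0<q\le\delta$, the function $H(\cdot,q)$ is strictly convex. By (7.2), its minimum is $0$, attained at $\eta(q)$. Also $H_x\to1$ as $x\to+\infty$. Therefore

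$$U(x)=x-H(x+\eta(\delta),\delta)$$

is entire, belongs to $\mathbf U$, has at most exponential growth, and satisfies $U'>0$ and $U''<0$.

Put $t=\sigma^2/2$. If $\nu^2+\nu=-3n/16$, then

$$Ee^{\nu(x+\sigma G)}=e^{-3nt/16}e^{\nu(x-t)}.$$

Also $EH_0(x+\sigma G)=t+H_0(x-t)$. Summation is justified by (7.3), and gives

$$z+EU(Y-z)=\mu-t-H\big(\mu-z+\eta(\delta)-t,\ \delta e^{-3t/16}\big).$$

The maximum over $z$ is $\mu-t$, attained only at (7.1).

For a linex utility the optimizer is affine in $\sigma^2$, and (7.1) is not. Finally, (7.1) determines $\eta(\delta)$ by letting $\sigma\to\infty$, and then determines $\eta(\delta q)$ for $0<q\le1$. □

**REMARK.** With normal returns of known mean and variance, the missing information is exactly the optimal $z$ in (1.1). For a normal portfolio, the value and the optimizer give $w_0(t,0)$ and $\xi(t,0)$. By (3.6), these determine every $w_j$, and hence $U$.

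## APPENDIX A. PROOF OF LEMMA 1

The $k$-th cumulant of $y\cdot W$ is $\kappa_k\sum y_i^k$. For $k\ge2$, its modulus is at most $|\kappa_k|\,\|y\|^k$. Hence each moment of $y\cdot W$ is bounded for $\|y\|<\rho$, uniformly in $n$.

Under (A2), Taylor's formula and $EW=0$ give $Ee^{-aW}\le1+Ca^2$ for small $a\ge0$. So, if $\rho$ is small,

$$Ee^{-2\gamma\,y\cdot W}\le e^{4C\gamma^2\rho^2}\qquad(y\ge0,\ \|y\|<\rho).$$

By (3.1), for each $x$ the RV's $L(x+y\cdot W)$ are bounded in mean square, uniformly in $y$ and $n$. In particular, the quantities in (2.2) are finite.

(a) The function $L_y(x)=EL(x+y\cdot W)$ is convex and satisfies a bound of the form (3.1). By Jensen's inequality it dominates $L$, so it tends to $+\infty$ in both directions.

The function $u$ is the convolution of $L_y$ with the $N(0,2t)$ density. Differentiating this density gives analyticity, the heat equation, and the bounds on the derivatives. The distributional derivative $L_y''$ is a nonzero positive measure, so $u_{xx}>0$. Since $u\ge L$, the minimizer exists and is unique.

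(b) By the central limit theorem and the uniform integrability just established,

$$EL(x+y^{(n)}\cdot W)\to u(x;t,y)\qquad\text{for each }x.$$

These convex functions converge locally uniformly, and all of them dominate $L$. Their minimizers therefore stay bounded, and their minima converge. □

For injectivity, let $f$ be continuous and of exponential growth, and suppose that its convolution with the $N(0,2t)$ density vanishes. Then the two-sided Laplace transform of $f(x)e^{-x^2/4t}$ is entire and vanishes on the real axis. Hence $f=0$.

## APPENDIX B. PROOF OF LEMMA 3

Fix $m\ge2$ and a base point $(t,y)$. For small $a\ge0$, the pair $(t,(y,a))$ is also a base point. Put

$$f(x,a)=u(x;t,(y,a))=Eu(x+aW;t,y).$$

By Lemma 1(a) and admissibility, $f$ can be differentiated under the expectation any number of times, one-sidedly at $a=0$. With $M_i=EW^i$,

$$\partial_a^if(x,0)=M_i\,\partial_x^iu(x;t,y).$$

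Moments and cumulants are related by

$$M_{i+1}=\sum_{k=2}^{i+1}\binom{i}{k-1}\kappa_kM_{i+1-k}.$$

Comparing the $a$-derivatives of orders $0,\dots,m-1$ at $a=0$, we obtain

$$f_a=\sum_{k=2}^m\frac{a^{k-1}}{(k-1)!}\,\kappa_k\,\partial_x^kf+O(a^m).$$

This holds locally uniformly in $x$, and remains true after any number of differentiations in $x$.

Now evaluate $\xi$ and $w_j$ at $(t,(y,a))$. The implicit function theorem gives $d\xi/da=-f_{xa}/f_{xx}$. Therefore, by (3.7),

$$\frac{dw_j}{da}=\sum_{k=2}^m\frac{a^{k-1}}{(k-1)!}\,\kappa_k\,(D_kX_j)(w)+O(a^m).$$

The same formula holds for the second pair. If $R\sim\tilde R$, differentiating $R(w)=\tilde R(\tilde w)$ in $a$ gives

$$\sum_{k=2}^m\frac{a^{k-1}}{(k-1)!}\Big[\kappa_k(D_kR)(w)-\tilde\kappa_k(D_k\tilde R)(\tilde w)\Big]=O(a^m).$$

We argue by induction on $m$. The brackets with $k<m$ vanish at all base points, by the induction hypothesis. Dividing by $a^{m-1}$ and letting $a\downarrow0$ shows that the bracket with $k=m$ vanishes at $(t,y)$. □

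## APPENDIX C. PROOF OF LEMMA 4

(a) For $2\le j\le n$, both $j+1$ and $k+1$ are less than $n+k$. So (3.7) gives $D_kX_j\equiv X_{j+k}$ modulo $\mathcal A_{n+k-1}$. The assertion follows from the chain rule.

(b) Write $\mathsf p=X_3/X_2$. Then $D_2X_j=X_{j+2}-\mathsf pX_{j+1}$ and $D_2\mathsf p\in\mathcal A_4$. Induction on $i\ge1$ gives, for $2\le j\le n$,

$$D_2^iX_j\equiv X_{j+2i}-i\,\mathsf p\,X_{j+2i-1}\pmod{\mathcal A_{n+2i-2}}.$$

Since $n\ge3$ and $m\ge4$, we also have $D_mX_j\equiv X_{j+m}$ modulo $\mathcal A_{n+m-2}$. Hence

$$(D_m-D_2^{m/2})X_j\equiv\tfrac m2\,\mathsf p\,X_{j+m-1}\pmod{\mathcal A_{n+m-2}}.$$

By the repeated chain rule, the difference

$$D_2^{m/2}R-\sum_j\partial_jR\cdot D_2^{m/2}X_j$$

is a polynomial in elements of $\mathcal A_n$ and in the $D_2^iX_j$ with $i<m/2$ and $j\le n$. All of these lie in $\mathcal A_{n+m-2}$. Consequently

$$(D_m-D_2^{m/2})R\equiv\tfrac m2\,\mathsf p\,(\partial_nR)\,X_{n+m-1}\pmod{\mathcal A_{n+m-2}}.\qquad\square$$

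## APPENDIX D. PROOF OF LEMMA 5

The exponential polynomial $L''$ is nonnegative and not identically zero. Let $\lambda$ be the largest real part of its exponents. Let $e$ be the largest degree among the coefficients of the exponents with that real part. Then

$$L''(x)=x^ee^{\lambda x}\big(\tau(x)+o(1)\big)\qquad(x\to+\infty),$$

where $\tau$ is a nonzero real trigonometric sum.

Since $\tau$ is almost periodic and $\liminf_{x\to+\infty}\tau(x)\ge0$, we have $\tau\ge0$. Its mean value, which is its constant term, is therefore positive. So $\lambda$ is itself an exponent, and its coefficient has degree $e$ and a positive leading coefficient.

The slope of $L$ is bounded above, so $\int_0^\infty L''<\infty$. As $\tau$ has positive mean, this forces $\lambda<0$. Integrating twice gives (5.1), where $P_\lambda$ has degree $e$ and a positive leading coefficient. The number $c_1$ is the limiting slope of $L$, which is positive by (2.1).

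Finally, expand (5.1) in the same way as $x\to-\infty$, using the smallest real part of the exponents. This shows that $|L|$ grows exponentially along a sequence. Thus (A1) fails, and (A2) holds. □
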